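# An Exactly Feasible Approximation Scheme for One-Directional Optimal Power Flow in Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal power flow in tree networks is NP-hard when devices have discrete settings. We maximize total utility under the nonlinear AC equations when control is one-directional: starting from a feasible default, all devices add load, or all add generation. Under either of two conditions that can be checked from the data, we give a polynomial-time approximation scheme for trees of any size that violates no operating limit. It obtains at least $1-\varepsilon$ times the utility of every feasible dispatch that clears the limits by $2^{-\beta}$, in time polynomial in $\beta$. If the default injections are zero, the comparison is with the true optimum. The first condition asks for loads and impedances in an acute sector and a suitably narrow voltage band, and it allows current limits. The second asks for bounded loading and has voltage limits only. It covers over-voltage cases in which the cone relaxation is not exact. Under the exponential time hypothesis, the exponent of the running time is optimal up to a factor $O(\log(1/\varepsilon))$.

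## I. INTRODUCTION

In the optimal power flow (OPF) problem, power injections are chosen so that an objective is optimized and the resulting voltages and currents respect their limits [1]. The problem is non-convex, and NP-hard even in tree networks [2]. Convex relaxations solve it in many cases; see [3] for a survey. This work concerns two cases in which they do not: discrete devices and binding voltage upper bounds. We call an algorithm *exactly feasible* if its output has an AC power flow solution that meets every limit.

Both cases appear in the paper of Gan, Topcu, Li and Low [4], later developed in [5], [6]. It shows that over-voltage can make the second-order-cone relaxation inexact, and restores exactness, under a condition on reverse power flow, by giving up a voltage margin. It also observes that its argument permits non-convex injection constraints. With such constraints, however, the relaxed problem is itself non-convex. Moreover, a small margin can then cost the whole objective, since an indivisible device either fits or does not.

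Discrete devices are usually handled by rounding heuristics [7], [8]. The methods of [9], [10] apply to trees of any size, but they meet the constraints only up to a tolerance, in time polynomial in its reciprocal. Guarantees without violation are known for the lossless model [11], and in quasi-polynomial time for paths with data of quasi-polynomial range [13]. The closest result is the approximation scheme of Khonji, Chau and Elbassioni [12]. It treats loads only, and runs in polynomial time only when the number of lines is constant.

This paper makes three contributions. Firstly, we give an exactly feasible approximation scheme for utility maximization with discrete loads, voltage limits and current limits in trees of any size. Its condition involves phase angles and the voltage band, and not the size of the loads. Secondly, under a bound on the loading and without current limits, the same algorithm handles discrete generators subject to the true voltage upper bound. In both cases the comparison is with dispatches that clear the limits by $2^{-\beta}$, at a cost polynomial in $\beta$, or with the true optimum if the default injections are zero. Thirdly, we show that the running time is nearly optimal under the exponential time hypothesis.

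The proof rests on a structural fact. After devices carrying an $\varepsilon$ fraction of the utility are switched off, each voltage and current is determined, to the accuracy that matters, by $O(\varepsilon^{-1}\log\varepsilon^{-1})$ devices and a few numbers with logarithmically many bits.

Section II formulates the problem and gives an example. Section III states the conditions and the results. Section IV presents the algorithm, its analysis and the lower bound. The longer proofs are in the Appendix.

## II. THE OPTIMAL POWER FLOW PROBLEM

### A. OPF with Discrete Devices

The network is a tree with substation bus $0$ and further buses $1,\dots,N$. Line $j$ joins bus $j$ to its parent $\pi(j)$ and has impedance $z_j=r_j+\mathbf{i}x_j$. Bus 1 is the only child of bus 0, and $z_1\neq0$. Let $\mathcal P_j$ be the set of buses other than $0$ on the path from $0$ to $j$. Let $\mathcal T_j$ be the subtree rooted at $j$, including $j$. Define the symmetric matrices

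$$Z_{ij}:=\sum_{l\in\mathcal P_i\cap\mathcal P_j}z_l,\qquad T_{ij}:=\sum_{l\in\mathcal P_i\cap\mathcal P_j}|z_l|.$$

A star denotes complex conjugation. Absolute values, products of vectors and the relation $\preceq$ are componentwise. We write $m(\mathcal T_i):=\sum_{j\in\mathcal T_i}m_j$, so that $(Tm)_i=\sum_{j\in\mathcal P_i}|z_j|\,m(\mathcal T_j)$.

Let $V_j$ be the voltage at bus $j$, in units where $V_0=1$. Let $s_j$ be the complex power injected at $j$, and $I_j$ the current from $j$ to $\pi(j)$. The power flow equations and the limits are, for $j=1,\dots,N$,

$$V_j=V_{\pi(j)}+z_jI_j,\tag{1}$$

$$I_j=s_j^*/V_j^*+\sum_{l:\pi(l)=j}I_l,\tag{2}$$

$$\underline v_j\le|V_j|^2\le\overline v_j,\qquad |I_j|^2\le\overline\ell_j.\tag{3}$$

Here $\overline\ell_j\in(0,\infty]$, and we assume that $\underline v:=\min_j\underline v_j$ lies in $[1/2,1]$.

Bus $j$ has a finite list $\mathcal S_j\subset\mathbb C$ of settings, a default setting $s^0_j\in\mathcal S_j$, and an arbitrary utility $u_j:\mathcal S_j\to[0,\infty)$. A *dispatch* is a vector $s\in\prod_j\mathcal S_j$. It is *feasible* if (1)–(3) have a solution. We assume that $s^0$ is feasible. The problem is

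**OPF:**
$$\max\ U(s):=\sum_{j=1}^Nu_j(s_j)\quad\text{over feasible dispatches } s.$$

All data are rational. Their bit length is $L$, and $n:=\sum_j|\mathcal S_j|$.

**Remark 1:** In a tree, (1)–(2) are equivalent to the DistFlow model [14] used in [4]. In particular, every DistFlow solution with positive voltages comes from a solution of (1)–(2) [15].

**Remark 2:** Lines other than line 1 may have zero impedance. Several devices at one bus can therefore be modeled as separate leaves. Likewise, by inserting copies of a bus with zero injection and no current limit, we assume that every bus has at most two children. Distinct feeders leaving the substation do not interact and can be treated separately.

### B. Relaxation and Modification Can Both Fail

Take the two-bus network of [4, Section II-C], with $z=0.1+0.1\mathbf i$ and limits $0.9\le v\le1.1$ on $v=|V_1|^2$. A real injection $p$ gives $v=1+0.2p-0.02\ell$, where $\ell=p^2/v$. Let the only device be an on/off generator of size $p$ and utility 1.

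If $p=0.6$, the two solutions have $v\approx1.114$ and $v\approx0.006$, so the generator must stay off. The cone relaxation, which asks only for $\ell\ge p^2/v$, turns it on with $\ell=1$ and $v=1.1$.

If $p=0.52$, then $v\approx1.099$ and the optimal utility is 1. The modified problem of [4] imposes $1+0.2p\le1.1$, and its optimal utility is 0.

## III. AN EXACTLY FEASIBLE APPROXIMATION SCHEME

### A. Truncated Power Flow Equations

Define $g(V):=V/\max\{|V|^2,\underline v\}$. Then $g(V)=1/V^*$ when $|V|^2\ge\underline v$. On all of $\mathbb C$, the function $g$ is bounded by $\underline v^{-1/2}$ and is Lipschitz with constant $1/\underline v$.

The *truncated equations* are (1)–(2) with $s_j^*/V_j^*$ replaced by $s_j^*g(V_j)$. They are equivalent to

$$V_i=1+\sum_jZ_{ij}s_j^*g(V_j),\qquad I_i=\sum_{j\in\mathcal T_i}s_j^*g(V_j).\tag{4}$$

They agree with (1)–(2) wherever the voltage lower bounds hold.

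Fix constants $\varphi\in[0,\pi/2)$ and $\lambda\in(0,1)$. All other constants, including those hidden in $O(\cdot)$, depend only on these two.

**Definition 1:** A vector $s\in\mathbb C^N$ is *light* if $T|s|\preceq\lambda\underline v\,\mathbf 1$.

For light $s$, the right side of the first equation in (4) is a $\lambda$-contraction in the maximum norm, as in [16], [17]. Hence (4) has a unique solution $(V(s),I(s))$, and $|V_i(s)-1|\le\lambda$ for all $i$.

### B. Two Sufficient Conditions

**C1 (loads).** Some closed sector $\mathcal C\subset\mathbb C$ with apex $0$ and opening $\varphi$ contains $z_j$, $-s_j^0$ and $s_j^0-s$ for all $j$ and all $s\in\mathcal S_j$. Moreover,

$$1-\underline v\le2\lambda\underline v\cos\varphi.\tag{5}$$

In this case we put $\sigma:=-1$.

**C2 (generators or loads, defaults of any phase).** There are no current limits, and every dispatch is light. For one sign $\sigma\in\{1,-1\}$,

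$$\operatorname{Re}\big(\sigma z_l^*(s-s_j^0)\big)\ge|z_l|\,|s-s_j^0|\cos\varphi\quad\text{for all }j,\ s\in\mathcal S_j,\ l\in\mathcal P_j.\tag{6}$$

Moreover,

$$\kappa:=\cos(\varphi+2\arcsin\lambda)+1-(1-\lambda)^{-2}>0.\tag{7}$$

Both conditions can be checked in advance. In C2, lightness needs to be checked only for the dispatch that maximizes every $|s_j|$.

The *critical limits* are those towards which the devices push. They are the voltage upper bounds if $\sigma=1$, and the voltage lower bounds and current limits if $\sigma=-1$.

**Definition 2:** A feasible dispatch has *clearance* $\delta$ if it has a solution of (1)–(3) in which $|V_j|$ and $|I_j|$ are at distance at least $\delta$ from the square roots of their critical limits.

### C. Main Results

**Theorem 1:** Assume C1 or C2. Given $\varepsilon\in(0,1/2)$ and an integer $\beta\ge1$, Algorithm 1 returns a feasible dispatch $s$ such that
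$$U(s)\ge(1-\varepsilon)U(\hat s)$$
for every feasible dispatch $\hat s$ with clearance $2^{-\beta}$. The algorithm is deterministic and runs in time $n^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\operatorname{poly}(L,\beta)$.

The clearance is required only of the competitor $\hat s$. It plays the role that numerical precision plays in convex optimization, and it can be removed when there are no fixed injections.

**Theorem 2:** Assume C1 or C2, and let $s^0=0$. A feasible dispatch whose utility is at least $1-\varepsilon$ times the optimal value of OPF can be found in time $n^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\operatorname{poly}(L)$.

*Proof:* In Appendix E.

Power loss can be added to the objective, with an additive guarantee. For feasible $s$, put $W(s):=U(s)-\sum_jr_j|I_j(s)|^2$. This is well defined, since feasible dispatches are light by Lemma 2 below.

**Theorem 3:** Assume C1 or C2. Within the time bound of Theorem 1, one can find a feasible dispatch $s$ such that
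$$W(s)\ge W(\hat s)-\varepsilon\big(U(\hat s)+\|\hat s-s^0\|_1\big)-2^{-\beta}$$
for every feasible dispatch $\hat s$ with clearance $2^{-\beta}$.

*Proof:* In Appendix F.

### D. Case Studies

We use $\underline v=0.9$, as in [4].

*Demand response.* Suppose that every line has $r/x$ in the practical range $[0.1,10]$ of [4]. Suppose also that all default injections and all increments are loads with lagging power factor at least $0.1$. Then C1 holds with $\varphi=\arctan10$ and $\lambda=0.56$, whatever the topology, the line lengths and the amount of load requested. In the Southern California Edison feeder of [4, Table I], the largest $x/r$ ratio is $0.808/0.259$. With its capacitors and generators disconnected and loads at power factor $0.97$ lagging, C1 holds with $\lambda=0.19$.

*Over-voltage.* Suppose that $0\le x_j\le r_j$ on every line, that $s^0=0$, and that the devices are generators with unit power factor. Let the linearized squared voltages $1+2\operatorname{Re}(Z)p$ at full output $p$ be at most $1.2$. This is twice the rise that the bound $1.1$ permits. Then $Tp\preceq0.1\sqrt2\cdot\mathbf 1$, so C2 holds with $\varphi=\pi/4$, $\lambda=0.158$ and $\kappa>0.04$. This class contains the network on which [4] shows the relaxation to be inexact. Condition C2 becomes more restrictive as $x/r$ grows.

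## IV. PROOF OF THE MAIN RESULT

Section IV-A shows that switching off a few devices creates room at the critical limits. Section IV-B uses this room to build a short certificate of feasibility, which dynamic programming can find. Section IV-C combines the two steps.

### A. Switching Off a Few Devices

Fix $\mu\succeq0$ with $T\mu\preceq\lambda\mathbf 1$. For $m\succeq0$ define

$$A_i(m):=(Tm)_i,\qquad B_i(m):=m(\mathcal T_i)+\mu(\mathcal T_i)\,(Tm)_i.\tag{8}$$

These linear forms measure how much a change of size $m$ in the injections can move $V_i$ and $I_i$.

**Lemma 1:** The system

$$a_0=0,\qquad a_j=a_{\pi(j)}+|z_j|b_j,\qquad b_j=m_j+\mu_ja_j+\sum_{l:\pi(l)=j}b_l\tag{9}$$

has a unique solution, and
$$A(m)\preceq a\preceq(1-\lambda)^{-2}A(m),\qquad B(m)\preceq b\preceq(1-\lambda)^{-2}B(m).$$
If $|s|\preceq\underline v\mu$ and $|s'|\preceq\underline v\mu$, then, with $C_0:=\sqrt2(1-\lambda)^{-2}$,

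$$|V(s)-V(s')|\preceq C_0A(|s-s'|),\qquad|I(s)-I(s')|\preceq C_0B(|s-s'|).\tag{10}$$

*Proof:* In Appendix A.

For changes towards the default, the same forms also bound the effect from below.

**Lemma 2:** Assume C1 or C2. Let $s$ be a dispatch for which (4) has a solution meeting the critical limits, and put $\mu_j:=\max\{|s_j|,|s_j^0|\}/\underline v$. Then $s$ is feasible and $T\mu\preceq\lambda\mathbf 1$.

Further, let each $s_j'$ lie on the segment from $s_j$ to $s_j^0$, and put $m:=|s-s'|$. There is a constant $c>0$ such that, for all $i$,

$$\sigma\big(|V_i(s)|-|V_i(s')|\big)\ge cA_i(m),\tag{11}$$

and, under C1,

$$|I_i(s)|-|I_i(s')|\ge cB_i(m).\tag{12}$$

*Proof:* In Appendix B.

**Remark 3:** Lemma 2 does not use the finiteness of $\mathcal S_j$. Consider a device that moves continuously along a segment starting at $s_j^0$, with utility proportional to the distance moved. It can be replaced by its default and the points at fractions $(1+\varepsilon)^{-h}$, $0\le h\le H$, of the segment. Rounding towards the default preserves feasibility and clearance. It costs at most a factor $1+\varepsilon$, plus $(1+\varepsilon)^{-H}$ times the full utility of the device.

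We want to switch off one of the most influential devices for every voltage and every current. There are $2N$ such requirements, but the tree structure makes it cheap to meet them all. Let $k$ be the least positive integer with

$$2k(k+2)e^{-\varepsilon k/2}\le\varepsilon/2.\tag{13}$$

Then $k=O(\varepsilon^{-1}\log\varepsilon^{-1})$, independently of $N$.

**Lemma 3:** Let $w\succeq0$. There are sets $\mathcal K_1,\dots,\mathcal K_N$ of at most $2k$ buses each, and a random set $\mathcal X$ of buses with $\Pr(j\in\mathcal X)\le\varepsilon$ for all $j$, such that the following holds. For every outcome, every $i$ and every $j\notin\mathcal K_i$,

$$T_{ij}w_j\le\sum_{l\in\mathcal X}T_{il}w_l,\qquad\text{and}\qquad w_j\le\sum_{l\in\mathcal X\cap\mathcal T_i}w_l\ \text{ if } j\in\mathcal T_i.\tag{14}$$

*Proof:* In Appendix C.

### B. The Certificate Construction

A *label* at bus $j$ is a tuple $(\tilde V_j,\tilde I_j,a_j,b_j)$ with $a_j,b_j\ge0$. It describes the discs $|V_j-\tilde V_j|\le a_j$ and $|I_j-\tilde I_j|\le b_j$. Put $\tilde V_0:=1$ and $a_0:=0$.

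**Definition 3:** A *certificate* for a dispatch $s$ is a choice of labels such that all points of the discs meet the critical limits and, for every $j$,

$$|\tilde V_j-\tilde V_{\pi(j)}-z_j\tilde I_j|+a_{\pi(j)}+|z_j|b_j\le a_j,\tag{15}$$

$$\Big|\tilde I_j-s_j^*g(\tilde V_j)-\sum_{l:\pi(l)=j}\tilde I_l\Big|+\frac{|s_j|}{\underline v}a_j+\sum_{l:\pi(l)=j}b_l\le b_j.\tag{16}$$

**Lemma 4:** Under C1 or C2, a dispatch that has a certificate is feasible.

*Proof:* Consider the continuous map that sends $(V,I)$ to the point with coordinates $V_{\pi(j)}+z_jI_j$ and $s_j^*g(V_j)+\sum_{l:\pi(l)=j}I_l$. By (15)–(16), it maps the product of the discs into itself. Brouwer's theorem gives a fixed point, which solves (4) and meets the critical limits. Lemma 2 then gives feasibility. ∎

The algorithm searches over labels drawn from short lists. It uses the floating-point numbers
$$\mathbb F:=\{y2^e:\ y,e\in\mathbb Z,\ |y|\le M,\ |e|\le E\},$$
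where $M=O(N^2)$ and $E=\operatorname{poly}(L,\beta)$ are as large as Appendix D requires.

---

**Algorithm 1** Certificate search

**Input:** an instance of OPF, $\varepsilon$ and $\beta$. **Output:** a dispatch.

1. For each dispatch that differs from $s^0$ at no more than $2k$ buses, iterate (4) in finite precision to obtain rational vectors $(V^\circ,I^\circ)$. Use enough steps and digits that the error is at most $2^{-E}$ whenever the dispatch is light.

2. Let $\Lambda_j$ consist of the labels
$$(V_j^\circ+f_1+\mathbf if_2,\ I_j^\circ+f_3+\mathbf if_4,\ f_5,\ f_6),\qquad f_1,\dots,f_6\in\mathbb F,\quad f_5,f_6\ge0,$$
over all $(V^\circ,I^\circ)$ from Step 1, whose discs meet the critical limits at $j$.

3. From the leaves upwards, compute for each $\xi\in\Lambda_j$
$$F_j(\xi):=\max\Big\{u_j(s_j)+\sum_{l:\pi(l)=j}F_l(\xi_l)\Big\}.$$
The maximum is over $s_j\in\mathcal S_j$ and $\xi_l\in\Lambda_l$ that satisfy (16) at $j$ and (15) at each child $l$. It is $-\infty$ if there is no such choice.

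4. Maximize $F_1$ over the labels that satisfy (15) at bus 1. If the maximum is finite, return the corresponding dispatch. Otherwise return $s^0$.

---

**Lemma 5:** Assume C1 or C2. Let $\hat s$ be feasible with clearance $2^{-\beta}$, and let $\mathcal X$ be any outcome in Lemma 3 for $w:=|\hat s-s^0|$. Obtain $s'$ from $\hat s$ by resetting the buses in $\mathcal X$ to their defaults. Then $s'$ has a certificate with labels in $\Lambda_1,\dots,\Lambda_N$.

*Proof:* In Appendix D.

The idea is as follows. The devices in $\mathcal K_i$ may have an influence on bus $i$ that is exponentially larger than the room available there, and Step 1 accounts for them to full precision. By (10) and (14), all other devices together have an influence of only $O(N)$ times that room. A number with $O(\log N)$ significant bits describes it well enough.

### C. The Proof of Theorem 1

Each test in Definition 3 involves only one bus and its children. Steps 3 and 4 therefore find a dispatch of largest utility among those that have a certificate with labels in the lists. The output is feasible by Lemma 4, or because it is $s^0$.

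Let $\hat s$ be feasible with clearance $2^{-\beta}$. Since utilities are nonnegative, the random dispatch $s'$ of Lemma 5 satisfies
$$\mathbb E\,U(s')\ge\sum_j\Pr(j\notin\mathcal X)\,u_j(\hat s_j)\ge(1-\varepsilon)U(\hat s).$$
Some outcome attains this bound, and by Lemma 5 the output is at least as good. Randomness is used only in this argument, not in the algorithm.

Step 1 treats at most $(n+1)^{2k}$ dispatches. Each takes polynomial time, because $g$ is bounded and the contraction factor for light dispatches is the constant $\lambda$. Hence $|\Lambda_j|\le(n+1)^{2k}|\mathbb F|^6$. With at most two children per bus, Step 3 makes $O(n\max_j|\Lambda_j|^3)$ tests. Each test determines the sign of a rational combination of boundedly many square roots of rationals, which takes polynomial time. ∎

### D. Connection with Prior Work

The scheme of [12] enumerates sets of up to $4N/\varepsilon$ loads and rounds a convex relaxation, so its running time has $N$ in the exponent. Theorem 1 removes $N$ from the exponent, and also treats generators. It does not contain the theorem of [12]. That theorem approximates the *cost* of shed load and supply within a factor $1+\varepsilon$. It also allows a right-angled sector and apparent power limits, and does not need (5).

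The method of [9] is also a dynamic program over discretized states. A uniform grid of accuracy $2^{-\beta}$ has exponentially many points in $\beta$, and the lists $\Lambda_j$ are what avoid this.

Several ingredients have earlier sources:

- Treating a few items explicitly is classical for multidimensional knapsack problems [18].
- Discarding items to create slack is used for unsplittable flow [19].
- The sampling step in Lemma 3 is a simple case of quasi-uniform sampling [20], [21].
- Existence tests based on self-mapped regions go back to interval analysis [22].

What is added here is the counting bound for the matrix $T$ behind Lemma 3, and its combination with the two-sided estimates (10)–(12) to obtain polynomially many labels for the nonlinear equations.

### E. Optimality of the Running Time

**Theorem 4:** Let $\varphi=\pi/4$ and $\lambda=0.1$. Consider instances with $s^0=0$ and no current limits that satisfy C1, or such instances that satisfy C2 with $\sigma=1$. For either class, no algorithm with the guarantee of Theorem 2 runs

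1. in time $\operatorname{poly}(L,1/\varepsilon)$, unless P = NP;
2. in time $L^{o(1/\varepsilon)}$, unless the exponential time hypothesis fails.

If controllable loads and generators are both allowed, it is NP-hard to decide whether the optimal utility is positive, even when every dispatch is light.

*Proof:* In Appendix G.

The reduction adapts the one for two-dimensional knapsack [23]. Hardness results similar to the last statement are in [11], [12].

## V. CONCLUSION

Under C1 or C2, utility maximization with discrete devices in tree networks of any size has an exactly feasible approximation scheme. No voltage margin is needed beyond a precision of $2^{-\beta}$, and none at all when the default injections are zero. The result concerns complexity: the lists in Algorithm 1 are far too large for direct use. We leave open a multiplicative guarantee on the cost of shed load, and the boundary case $\varphi=\pi/2$.

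## APPENDIX

### A. Proof of Lemma 1

System (9) is equivalent to
$$a=T(m+\mu a),\qquad b_i=\sum_{j\in\mathcal T_i}(m_j+\mu_ja_j).$$
The nonnegative matrix $G:=T\operatorname{diag}(\mu)$ has row sums at most $\lambda$. So the unique solution is $a=\sum_{t\ge0}G^tTm$, and

$$x\preceq T(m+\mu x)\quad\text{implies}\quad x\preceq a.\tag{17}$$

The lower bounds follow from $a\succeq Tm$ and from $a_j\ge a_i$ for $j\in\mathcal T_i$.

For the upper bound on $a$ we use the classical ground-state substitution. Let $h:=\sum_{t\ge0}G^t\mathbf 1$ and $h_0:=1$, so that $1\le h_i\le(1-\lambda)^{-1}$. With $f_i:=\sum_{j\in\mathcal T_i}\mu_jh_j$ we have $h_i=h_{\pi(i)}+|z_i|f_i$. Hence
$$y_i:=h_ib_i-a_if_i=h_{\pi(i)}b_i-a_{\pi(i)}f_i.$$
The first expression at $i$ and the second at its children give $y_i=h_im_i+\sum_{l:\pi(l)=i}y_l$. Thus $0\le y_i\le m(\mathcal T_i)/(1-\lambda)$, and
$$\frac{a_i}{h_i}-\frac{a_{\pi(i)}}{h_{\pi(i)}}=\frac{|z_i|\,y_i}{h_ih_{\pi(i)}}\le\frac{|z_i|\,m(\mathcal T_i)}{1-\lambda}.$$
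Summing along $\mathcal P_i$ gives $a_i\le(1-\lambda)^{-2}(Tm)_i$.

If $j\in\mathcal T_i$ and $l\notin\mathcal T_i$, then $T_{jl}=T_{il}$. Since $T$ is symmetric and $T\mu\preceq\lambda\mathbf 1$,
$$\sum_{j\in\mathcal T_i}\mu_j(Tm)_j\le\mu(\mathcal T_i)(Tm)_i+\lambda\,m(\mathcal T_i).$$
Together with $(1-\lambda)^2+\lambda\le1$, this gives $b_i\le(1-\lambda)^{-2}B_i(m)$.

Finally, let $x:=|V(s)-V(s')|$. Because $\underline v\ge1/2$,
$$\big|s_j^*g(V_j(s))-s_j'^*g(V_j(s'))\big|\le\sqrt2\,|s_j-s_j'|+\mu_jx_j.$$
Take $m:=\sqrt2\,|s-s'|$. Then (4) and (17) give $x\preceq a$ and $|I(s)-I(s')|\preceq b$, which proves (10). ∎

### B. Proof of Lemma 2

*Case C1.* We use repeatedly that $\operatorname{Re}(\xi^*\zeta)\ge|\xi||\zeta|\cos\varphi$ for $\xi,\zeta\in\mathcal C$. Put $d:=-s$ and $d':=-s'$. The entries of $d$, $d'$ and $d-d'$ lie in $\mathcal C$. Hence $|s'|\preceq|s|$. In particular $|s^0|\preceq|s|$, so $\mu=|s|/\underline v$.

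The given solution meets the voltage lower bounds, so it solves (1)–(2). Let $v_j:=|V_j|^2$, $\ell_j:=|I_j|^2$ and $D_j:=-V_jI_j^*$. These satisfy the DistFlow equations

$$D_i=d(\mathcal T_i)+\sum_{j\in\mathcal T_i\setminus\{i\}}z_j\ell_j,\qquad v_i=1-\sum_{j\in\mathcal P_i}\big(2\operatorname{Re}(z_j^*D_j)+|z_j|^2\ell_j\big),\tag{18}$$

and $\ell_i=|D_i|^2/v_i$. It follows that
$$1-v_i\ge2\cos\varphi\,(T|s|)_i,\qquad|D_i|\ge\underline v\cos\varphi\;\mu(\mathcal T_i).$$
The first inequality and (5) give $T\mu\preceq\lambda\mathbf 1$.

For $0\preceq\ell'\preceq\ell$, define $D'$ and $v'$ by (18) with $(d',\ell')$ in place of $(d,\ell)$. Then $D_i'\in\mathcal C$ and $v_i'\le1$. For every unit vector $\xi\in\mathcal C$,
$$\operatorname{Re}\big(\xi^*(D_i-D_i')\big)\ge\cos\varphi\;m(\mathcal T_i).$$
Apply this with $\xi$ along each nonzero $z_i$, and with $\xi$ along $D_i'$ (any $\xi$ if $D_i'=0$). We obtain
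$$v_i'-v_i\ge2\cos\varphi\,(Tm)_i,\qquad|D_i|-|D_i'|\ge\cos\varphi\;m(\mathcal T_i).$$

So $\ell'\mapsto(|D_i'|^2/v_i')_i$ maps the box $0\preceq\ell'\preceq\ell$ continuously into itself, and has a fixed point. By Remark 1, this gives a solution of (1)–(2) for $s'$ with $v'\succeq v$. It solves (4), and $s'$ is light, so it is $(V(s'),I(s'))$.

Since $v_i\le v_i'\le1$, we have $\sqrt{v_i'}-\sqrt{v_i}\ge\cos\varphi\,A_i(m)$. Also,
$$\begin{aligned}|I_i(s)|-|I_i(s')|&=\frac{|D_i|-|D_i'|}{\sqrt{v_i'}}+|D_i|\Big(\frac1{\sqrt{v_i}}-\frac1{\sqrt{v_i'}}\Big)\\&\ge\cos\varphi\;m(\mathcal T_i)+|D_i|\,\frac{v_i'-v_i}2\ \ge\ \frac{\cos^2\varphi}2B_i(m).\end{aligned}$$
This proves (11) and (12) with $c=\frac12\cos^2\varphi$.

*Case C2.* The vector $\underline v\mu$ is the modulus of a dispatch, so $T\mu\preceq\lambda\mathbf 1$. Write $V:=V(s)$, $V':=V(s')$ and $\tilde m_j:=m_j|g(V_j)|$. By (4),
$$V_i-V_i'=\sum_jZ_{ij}(s_j-s_j')^*g(V_j)+R_i,\qquad|R|\preceq T\big(\mu|V-V'|\big).$$
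Let $a$ solve (9) with source $\tilde m$. By (17), $|V-V'|\preceq a$. Lemma 1 then gives
$$|R|\preceq T(\mu a)=a-T\tilde m\preceq\big((1-\lambda)^{-2}-1\big)T\tilde m.$$

All voltages lie within distance $\lambda$ of $1$. So $V_i+V_i'$ and $g(V_j)$ have arguments of absolute value at most $\arcsin\lambda$. By (6), each nonzero term
$$\sigma(V_i+V_i')^*z_l(s_j-s_j')^*g(V_j),\qquad l\in\mathcal P_i\cap\mathcal P_j,$$
has argument of absolute value at most $\varphi+2\arcsin\lambda$. This angle is below $\pi/2$ by (7). Therefore
$$\sigma\big(|V_i|^2-|V_i'|^2\big)=\sigma\operatorname{Re}\big((V_i+V_i')^*(V_i-V_i')\big)\ge\kappa\,|V_i+V_i'|\,(T\tilde m)_i.$$
Now $|V_i+V_i'|\ge2(1-\lambda)$, $|g(V_j)|\ge1-\lambda$ and $|V_i|+|V_i'|\le4$. So (11) holds with $c=\kappa(1-\lambda)^2/2$.

*Feasibility.* In both cases $s^0$ is light and feasible, so $V(s^0)$ meets all voltage limits. By (11) with $s'=s^0$, the voltages $V(s)$ meet the limits that are not critical. They meet the critical ones by hypothesis. In particular the lower bounds hold, so the solution of (4) solves (1)–(3). ∎

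### C. Proof of Lemma 3

Define the *size order* by listing the buses by decreasing $w_j$, with ties broken by index. For each bus $i$, define the *$i$-order* by listing them by decreasing $T_{ij}w_j$, with ties broken by the size order.

Let $\mathcal E_i$ consist of the first $k$ buses in the $i$-order. Let $\mathcal F_i$ consist of the first $k$ buses of $\mathcal T_i$ in the size order. In either case take all the buses if there are fewer than $k$. Put $\mathcal K_i:=\mathcal E_i\cup\mathcal F_i$. Let $\mathcal H$ be the family of distinct sets $\mathcal E_i$ and $\mathcal F_i$ that have exactly $k$ elements. Property (14) holds whenever $\mathcal X$ meets every member of $\mathcal H$.

**Claim 1:** A nonempty set $\mathcal J$ of buses contains at most $2(k+2)|\mathcal J|$ members of $\mathcal H$.

*Proof:* Any two of the sets $\mathcal J\cap\mathcal T_i$ are nested or disjoint, so fewer than $2|\mathcal J|$ distinct nonempty sets $\mathcal Q$ arise in this way. A member $\mathcal F_i\subseteq\mathcal J$ consists of the first $k$ elements of $\mathcal J\cap\mathcal T_i$ in the size order. This gives at most one member for each $\mathcal Q$.

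A member $\mathcal E_i\subseteq\mathcal J$ consists of the first $k$ elements of $\mathcal J$ in the $i$-order, so it suffices to count such initial sets. If $\mathcal J\cap\mathcal T_i=\emptyset$, then $T_{ij}=T_{\pi(i)j}$ for all $j\in\mathcal J$. We may therefore restrict attention to buses $i$ with $\mathcal J\cap\mathcal T_i\ne\emptyset$.

Fix $\mathcal Q$. The buses $i$ with $\mathcal J\cap\mathcal T_i=\mathcal Q$ lie on one path from the root. For $j\in\mathcal Q$ we have $T_{ij}=T_{ii}$, so the $i$-order on $\mathcal Q$ is the size order. For $j\in\mathcal J\setminus\mathcal Q$, the value $T_{ij}$ is the same for all these $i$, so the $i$-order on $\mathcal J\setminus\mathcal Q$ is fixed as well. The first $k$ elements of $\mathcal J$ are thus determined by how many of them lie in $\mathcal Q$. This gives at most $k+1$ members for each $\mathcal Q$. ∎

By averaging, every nonempty $\mathcal J$ has an element that lies in at most $2k(k+2)$ of the members of $\mathcal H$ contained in $\mathcal J$. Start with the set of all buses. Pick such an element, make it the *owner* of these members, delete it, and repeat. Every member of $\mathcal H$ receives an owner that belongs to it, and no bus owns more than $2k(k+2)$ members.

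Now sample each bus independently with probability $\varepsilon/2$. Let $\mathcal X$ consist of the sampled buses and the owners of all members that contain no sampled bus. Then $\mathcal X$ meets every member of $\mathcal H$, and by (13),
$$\Pr(j\in\mathcal X)\le\varepsilon/2+2k(k+2)(1-\varepsilon/2)^k\le\varepsilon.\qquad∎$$

### D. Proof of Lemma 5

Let $\mu$ be the vector of Lemma 2 for $\hat s$. Put $m:=|\hat s-s'|$, which equals $w$ on $\mathcal X$ and vanishes elsewhere. Write $V':=V(s')$ and $I':=I(s')$. By Lemma 2, $|V_i'|$ clears its critical limit by at least $cA_i(m)+2^{-\beta}$. If line $i$ has a current limit, then $|I_i'|$ clears it by at least $cB_i(m)+2^{-\beta}$.

*Step 1: ideal radii.* Put $\omega:=2/(1+\lambda)$, so that $\omega>1$ and $\omega\lambda<1$. Put $C_1:=\omega^2(1-\omega\lambda)^{-2}$ and $\eta:=c/(2C_1)$. Define $\tau>0$ by
$$2C_1\tau\max_i\max\{A_i(\mathbf 1),B_i(\mathbf 1)\}=2^{-\beta},$$
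and let $\hat m:=\eta m+\tau\mathbf 1$. Let $(a^0,b^0)$ solve (9) with $(\hat m,\omega\mu)$ in place of $(m,\mu)$.

Let $\theta:=(\ln\omega)/(2N+1)$, so that $\theta\le1$ and $(1+\theta)^{2N+1}\le\omega$. Set $\hat a_0:=0$ and
$$\hat a_i:=(1+\theta)^{N+|\mathcal P_i|}a_i^0,\qquad\hat b_i:=(1+\theta)^{N-|\mathcal P_i|}b_i^0.$$
Since $1\le|\mathcal P_i|\le N$, comparing powers of $1+\theta$ in (9) gives

$$\hat a_{\pi(i)}+|z_i|\hat b_i\le\frac{\hat a_i}{1+\theta},\qquad\mu_i\hat a_i+\sum_{l:\pi(l)=i}\hat b_l\le\frac{\hat b_i}{1+\theta}.\tag{19}$$

Lemma 1, applied with $\omega\mu$ and $\omega\lambda$, gives
$$A(\hat m)\preceq\hat a\preceq C_1A(\hat m),\qquad B(\hat m)\preceq\hat b\preceq C_1B(\hat m),$$
where $B$ is still defined with $\mu$. Hence

$$\eta A_i(m)\le\hat a_i\le\tfrac12\big(cA_i(m)+2^{-\beta}\big),\qquad\eta B_i(m)\le\hat b_i\le\tfrac12\big(cB_i(m)+2^{-\beta}\big).\tag{20}$$

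Also $\hat a_i\ge\tau|z_1|$ and $\hat b_i\ge\tau$. Put $\rho:=\theta/4$. We can thus fix $E=\operatorname{poly}(L,\beta)$, independently of $\hat s$, such that all the numbers $\rho\hat a_i/4$, $\rho\hat b_i/4$, $\hat a_i$ and $\hat b_i$ lie in $[2^{-E},2^E]$.

*Step 2: labels from the lists.* Fix $i$. Let $s^{(i)}$ agree with $s'$ on $\mathcal K_i$ and with $s^0$ elsewhere. This dispatch is light and is treated in Step 1 of Algorithm 1. Let $(V^\circ,I^\circ)$ be the result.

The vector $q:=|s'-s^{(i)}|$ vanishes on $\mathcal K_i$ and satisfies $q\preceq w$. Summing (14) over $j$ gives $A_i(q)\le NA_i(m)$ and $B_i(q)\le NB_i(m)$. By (10) and (20),
$$|V_i'-V_i^\circ|\le(C_0N/\eta+1)\,\hat a_i,\qquad|I_i'-I_i^\circ|\le(C_0N/\eta+1)\,\hat b_i.$$

Choose an integer $e$ with $\rho\hat a_i/4<2^e\le\rho\hat a_i/2$. Round $\hat a_i$, and the real and imaginary parts of $V_i'-V_i^\circ$, up to multiples of $2^e$. The multipliers have absolute value at most $4(C_0N/\eta+1)/\rho+1=O(N^2)$, and we take $M$ to be at least this large. Treat the current in the same way. We obtain a label of the form used in Step 2 of Algorithm 1, with
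$$|\tilde V_i-V_i'|\le\rho\hat a_i,\qquad\hat a_i\le a_i\le(1+\rho)\hat a_i,$$
$$|\tilde I_i-I_i'|\le\rho\hat b_i,\qquad\hat b_i\le b_i\le(1+\rho)\hat b_i.$$
Its discs lie within distance $2\hat a_i$ of $V_i'$ and $2\hat b_i$ of $I_i'$. By (20) they meet the critical limits, so the label belongs to $\Lambda_i$.

*Step 3: the local tests.* The pair $(V',I')$ solves the truncated equations for $s'$, and $|s_i'|/\underline v\le\mu_i$. By (19), the left side of (15) at bus $i$ is at most
$$\rho\hat a_i+(1+2\rho)\big(\hat a_{\pi(i)}+|z_i|\hat b_i\big)\le\Big(\rho+\frac{1+2\rho}{1+4\rho}\Big)\hat a_i\le\hat a_i\le a_i,$$
where we used $\rho\le1/4$. In the same way, the left side of (16) is at most
$$\rho\hat b_i+(1+2\rho)\Big(\mu_i\hat a_i+\sum_{l:\pi(l)=i}\hat b_l\Big)\le\hat b_i\le b_i.$$
The labels therefore form a certificate. ∎

### E. Proof of Theorem 2

Let $\hat s$ be optimal, and put $h:=\lceil2/\varepsilon\rceil$.

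Suppose first that $\hat s$ has at least $h$ nonzero entries. Among them, reset the one of least utility, say $\hat s_j$. This loses at most an $\varepsilon/2$ fraction of the utility. By Lemma 2, the new dispatch is feasible and clears every critical voltage limit by at least $c|z_1||\hat s_j|$. It clears the current limit of line $i$ by at least $c\,\mu(\mathcal T_i)|z_1||\hat s_j|$. If $\mu(\mathcal T_i)=0$, that current is zero, while its limit is positive. So the clearance is at least $2^{-\beta}$ for some $\beta=\operatorname{poly}(L)$ known in advance. Theorem 1 with accuracy $\varepsilon/2$ gives the required dispatch.

Otherwise $\hat s$ has fewer than $h$ nonzero entries. We enumerate all such dispatches $s$ and test each one exactly. Take as unknowns the currents $J_j=s_j^*/V_j^*$ at the buses with $s_j\ne0$. All voltages and line currents are affine in these unknowns. The equations $V_jJ_j^*=s_j$ and the limits (3) are therefore $O(N)$ quadratic constraints in fewer than $2h$ real variables. Solvability of $t$ polynomial constraints of degree $d$ in $p$ real variables can be decided in $(td)^{O(p)}$ times a polynomial in the bit length [24]. Each test thus takes time $n^{O(h)}\operatorname{poly}(L)$.

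Running both procedures and returning the better dispatch proves the theorem. ∎

### F. Proof of Theorem 3

Conservation of power gives $\sum_jr_j|I_j|^2=\operatorname{Re}\sum_js_j-\operatorname{Re}I_1$. For a dispatch with a certificate, the rational number
$$\Phi:=\sum_j\big(u_j(s_j)-\operatorname{Re}s_j\big)+\operatorname{Re}\tilde I_1-b_1$$
is therefore at most $W(s)$. Algorithm 1 maximizes $\Phi$ if we use $u_j(s_j)-\operatorname{Re}s_j$ in Step 3 and add $\operatorname{Re}\tilde I_1-b_1$ in Step 4.

The certificate of Appendix D has $\Phi\ge W(s')-2\hat b_1$. Since $|z_1|\mu(\mathcal T_1)=(T\mu)_1\le\lambda$, we have $B_1(m)\le2\|m\|_1$. By (10) and (20),
$$\Phi\ge W(\hat s)-\sum_{j\in\mathcal X}\big(u_j(\hat s_j)+C_2w_j\big)-2^{-\beta},\qquad C_2:=1+2C_0+2c.$$
Run the algorithm with accuracy at most $\varepsilon/C_2$ and take the expectation over $\mathcal X$. Some outcome attains the stated bound. ∎

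### G. Proof of Theorem 4

Given positive integers $y_1,\dots,y_\nu$, $Y$ and $h\le\nu$, it is NP-hard to decide whether some $h$ of the $y_j$ sum to $Y$. Under the exponential time hypothesis, this cannot be done in time $\nu^{o(h)}$, even for numbers with $O(h\log\nu)$ bits [25].

Put $R:=3(Y+\sum_jy_j)$ and $\zeta:=1/(80\nu^2R^2)$. Take the path $0,1,2$ with $z_1=\zeta$ and $z_2=\zeta(1+\mathbf i)$. Attach $\nu$ on/off devices to bus 2. When on, device $j$ has utility 1 and injects
$$\sigma\big((R+y_j)+\mathbf i(R-3y_j)\big),$$
which has modulus at most $2R$. When off, it has utility 0 and injects nothing.

Put $Y_1:=hR+Y$ and $Y_2:=3hR-Y$. The critical limit on $|V_i|^2$ is $1+\sigma\zeta(2Y_i+1)$ for $i=1,2$. The other limit is $1/2$ if $\sigma=1$, and $2$ if $\sigma=-1$. The device buses have the limits of bus 2. All impedances, and all injections multiplied by $\sigma$, have arguments in $[0,\pi/4]$. Also $(T|s|)_i\le1/(16\nu R)$ for every dispatch, and $1-\underline v<0.02$ if $\sigma=-1$. So C1 holds for $\sigma=-1$ and C2 holds for $\sigma=1$.

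The contraction argument of Section III-A, with truncation level $1/2$, shows that every dispatch has a solution of (1)–(2) with all $|V_i|^2\ge1/2$. Let $\mathcal J$ be the set of devices that are on. In any such solution, $\ell:=|I_1|^2=|I_2|^2\le8\nu^2R^2$, and
$$|V_1|^2=1+2\sigma\zeta\sum_{j\in\mathcal J}(R+y_j)-3\zeta^2\ell,\qquad|V_2|^2=1+2\sigma\zeta\sum_{j\in\mathcal J}(3R-y_j)-5\zeta^2\ell.$$
The terms containing $\ell$ are at most $\zeta/2$, and the sums are integers. So the dispatch is feasible if and only if
$$\sum_{j\in\mathcal J}(R+y_j)\le Y_1\quad\text{and}\quad\sum_{j\in\mathcal J}(3R-y_j)\le Y_2.$$
The first inequality excludes $|\mathcal J|>h$. For $|\mathcal J|=h$, the two together say that $\sum_{j\in\mathcal J}y_j=Y$. An algorithm with accuracy $\varepsilon=1/(2h+1)$ therefore returns utility $h$ exactly when the answer is yes. This proves statements 1 and 2.

For the last statement, use the single line $z_1=\zeta$ and the limits $1-\zeta\le|V_1|^2\le1+\zeta$. Attach real on/off loads $y_j$ of utility 0, and one on/off generator of size $Y$ and utility 1. Every dispatch is light. If the net injection is the integer $y$, then a solution within the limits has $|V_1|^2=1+2\zeta y-\zeta^2\ell$ with $\zeta^2\ell\le\zeta/2$. So a dispatch is feasible exactly when $y=0$. The optimal utility is positive exactly when some subset of the $y_j$ sums to $Y$, which is NP-hard to decide. ∎
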